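# No Spurious Local Minima in Regularized Factor Analysis: A Geometric Analysis Without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis fits a Gaussian whose covariance is a low rank matrix plus a diagonal. Its likelihood is non-convex, and the known global guarantees for several factors assume incoherence or strong factors. We give guarantees that assume neither. Add a small multiple of the mutual information between factors and observations to the loss, as a linear $\beta$-VAE with $\beta>1$ does. If the data are close to a $k$-factor model and we fit $O(k^2)$ factors, then 1) every stationary point is a global minimum or a strict saddle, and 2) every local minimum matches the best $k$-factor log-likelihood up to any prescribed constant. The order $k^2$ is tight for this objective. With $O(k)$ factors, reaching this accuracy is NP-hard. As consequences, a variant of EM succeeds in polynomial time, and every $k$-factor Gaussian in dimension $d$ can be learned efficiently, as a factor model, from $\tilde O(dk)$ samples.

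## 1 Introduction

Factor analysis is one of the oldest latent variable models. It explains $x\in\mathbb R^d$ as $x=Uz+\xi$, where $z\in\mathbb R^k$ is standard Gaussian and $\xi$ has independent Gaussian coordinates with unknown variances. Given a covariance matrix $S\succ0$, maximum likelihood estimation is the problem

$$\min_{\Sigma=UU^\top+D}\ \ell(\Sigma):=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-d,\tag{1}$$

where $U\in\mathbb R^{d\times k}$ and $D\succ0$ is diagonal. The loss $\ell$ is twice the KL divergence from $N(0,S)$ to $N(0,\Sigma)$. We write $\mathrm{OPT}_k$ for its infimum.

If $D$ must be a multiple of the identity, (1) is solved by PCA. With general $D$, multiple local optima have been reported since Rubin and Thayer (1982). A typical failure is the *Heywood case*, in which a factor attaches to one variable and that variable's noise variance collapses. Existing theory avoids such behavior by assuming that the true factors are spread over many variables. **Can local search fit a factor model when nothing is assumed about its loadings or noise variances?**

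It can, with extra factors and a small regularizer. For $U\in\mathbb R^{d\times K}$ let

$$f(U,D)=\ell(UU^\top+D)+\lambda\log\det(I+U^\top D^{-1}U).\tag{2}$$

The log-determinant is twice the mutual information between $z$ and $x$. Up to rescaling, $f$ is the loss of a linear $\beta$-VAE with $\beta=1+\lambda$, learned diagonal noise and optimal encoder (Appendix C).

**Theorem 1 (informal).** *Let $S\succ0$ be arbitrary, $\lambda\asymp\eta/k$ and $K\gtrsim k^2(\eta+\mathrm{OPT}_k)/\eta^2$. Every stationary point of $f$ is a global minimum or a strict saddle, and every local minimum has loss at most $\mathrm{OPT}_k+\eta$. With $K=o(k^2)$ this fails for every $\lambda$. With $K=O(k)$, reaching such a loss is NP-hard.*

The bound on $K$ involves no dimension, condition number, eigengap or coherence parameter.

Following Ge, Jin and Zheng (2017), we study the landscape of a regularized objective. They test the optimality conditions along the direction from the current point to the optimum. They also choose a regularizer that confines stationary points to a good region while contributing little in that direction. Their argument needs a Hessian that nearly preserves norms, and factor analysis has none, because variance can be traded between $UU^\top$ and $D$.

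We show that this trade can only occur on few coordinates. The regularizer bounds the number of coordinates where a stationary point has too little noise. It also makes every row of the residual small at a local minimum, which lets us discard the coordinates where the optimum has little noise.

**Corollary 2 (informal).** *A variant of EM finds a model as in Theorem 1 in polynomial time. From $\tilde O(dk/\eta)$ samples of any $k$-factor Gaussian, one can efficiently compute an $O(k^2/\eta)$-factor model within KL divergence $\eta$.*

### 1.1 Related Works

Gross et al. (2017) and Fukasaku et al. (2024) study the multiple roots of the likelihood equations. Khamaru and Mazumder (2019) give an algorithm that converges to a stationary point. Dagan et al. (2022) analyze Gaussian latent trees and prove convergence of EM with one latent variable. For isotropic noise the landscape is benign (Tipping and Bishop, 1999), as is that of the linear VAE (Lucas et al., 2019).

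With several factors and diagonal noise, convex and spectral methods succeed under incoherence conditions (Saunderson et al., 2012; Chandrasekaran et al., 2012; Zhang et al., 2022). Without such conditions, Musco et al. (2021) obtain rank $O(k/\epsilon)$ with additive Frobenius error $\epsilon\|S\|_F^2$, which does not control the likelihood. Tunçel et al. (2022) show that exact decomposition takes polynomial time for fixed $k$ and is NP-hard in general. We know of no earlier algorithm, polynomial in both $d$ and $k$, that approximates (1) with $\operatorname{poly}(k)$ factors without structural assumptions.

Several of our ingredients are known:

- The objective is that of the $\beta$-VAE (Higgins et al., 2017). The same trade-off defines relaxed Wyner common information (Gastpar and Sula, 2019).
- Kao and Van Roy (2013) use a related eigenvalue shrinkage for factor models.
- Escaping through an unused column goes back to Burer and Monteiro (2005).
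- Convexity in logarithmic coordinates is familiar in covariance estimation (Wiesel, 2012).

Our main technical contributions are Lemmas 7 and 8.

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 develops the framework. Sections 5 and 6 treat runtime and sampling. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\Pi_J$ for the projection onto the coordinates in $J$. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $\beta=1+\lambda$. The set of $k$-factor covariances in (1) is $\mathcal F_k$.

Let $\phi(x)=x-1-\log x$. It satisfies

$$\phi(x)\ge\frac{(x-1)^2}{2\max(1,x)},\qquad x\le2\phi(x)+2,\qquad \phi(x)\le(x-1)^2\ \text{ for }x\ge\tfrac12.\tag{3}$$

Define $\ell(A\Vert\Sigma)=\sum_j\phi(x_j)$, where the $x_j$ are the eigenvalues of $\Sigma^{-1}A$. Thus $\ell(\Sigma)=\ell(S\Vert\Sigma)$.

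A competitor is denoted $\Sigma^\star=U^\star U^{\star\top}+D^\star\in\mathcal F_k$. By the Woodbury identity,

$$\Theta^\star:=(\Sigma^\star)^{-1}=\Lambda-WW^\top,\qquad \Lambda=(D^\star)^{-1},\quad W\in\mathbb R^{d\times k}.\tag{4}$$

### 2.2 Optimality Conditions

For positive diagonal $A$, the map $(S,U,D)\mapsto(ASA,AU,ADA)$ preserves $\ell$, $f$ and $\mathrm{OPT}_k$. When studying one point we may therefore assume $D=I$. With $\Sigma=I+UU^\top$, differentiation gives

$$\nabla_Uf=2(\lambda I-R(U))U,\qquad \frac{\partial f}{\partial D_{ii}}=-R(U)_{ii},\qquad R(U):=\Sigma^{-1}S\Sigma^{-1}-\beta\Sigma^{-1}+\lambda I.\tag{5}$$

A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue.

## 3 Factor Analysis and Our Results

### 3.1 The Landscape

The required width depends only on deviations from the model that exceed the scale $\lambda$. With $x_j$ the eigenvalues of $\Theta^\star S$, define

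$$e_k=\inf_{\Sigma^\star\in\mathcal F_k}\ \sum_{j:\,|x_j-1|>\lambda/16}\phi(x_j)\ \le\ \mathrm{OPT}_k,\qquad K_0=\frac{31k}{\lambda}+\frac{324\,e_k}{\lambda^2}.$$

**Theorem 3.** *Let $S\succ0$, $0<\lambda\le1/(80k)$ and $K>K_0$. Then $f$ attains its minimum, and*

1. *every stationary point of $f$ is a global minimum or a strict saddle;*
2. *every local minimum satisfies $\ell(UU^\top+D)\le\mathrm{OPT}_k+20k\lambda$.*

Taking $\lambda=\eta/(20k)$ with $\eta\le1/4$ gives the positive part of Theorem 1.

### 3.2 Limits

Both conditions of Theorem 3 have the right order when $S\in\mathcal F_k$.

**Theorem 4.**

1. *If $\lambda\ge1/k$, then for every $K$ there are $S\in\mathcal F_k$ for which a global minimum of $f$ has arbitrarily large loss $\ell$.*
2. *Let $3\mid k$, $\lambda\ge0$ and $k/3\le K\le(k/3)\lfloor1/(20\lambda)\rfloor$, with no upper limit if $\lambda=0$. For some $S\in\mathcal F_k$, $f$ has a local minimum with loss at least $k/16$.*

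So the unregularized likelihood has spurious optima at every width $K\ge k$. No choice of $\lambda$ works for $k\le K\le(k/3)\lfloor k/20\rfloor$. Superlinear width is also needed by every efficient algorithm, unless P = NP.

**Theorem 5.** *Fix an integer $C\ge1$ and $\gamma\in(0,1)$. Given $k$ and a rational matrix $I\preceq S\preceq3I$, it is NP-hard to distinguish $S\in\mathcal F_k$ from $\mathrm{OPT}_{Ck}\ge k^{1-\gamma}$.*

## 4 Framework for Factor Analysis

**Eliminating the loadings.** Let $S_D=D^{-1/2}SD^{-1/2}$ have eigenvalues $\theta_1\ge\dots\ge\theta_d$, and let $m(D)$ count those above $\beta$. Define

$$R_D=\min(S_D-I,\lambda),\qquad \Sigma_D=D^{1/2}\max(S_D/\beta,1)\,D^{1/2}\in\mathcal F_{m(D)},$$

$$G(D)=\sum_jg(\theta_j),\qquad g(\theta)=\phi(\min(\theta,\beta))+\lambda\log\max(\theta/\beta,1).$$

**Lemma 6.** *For all $\lambda\ge0$ and all $D$,*

$$\min_{U\in\mathbb R^{d\times K}}f(U,D)=\sum_{j\le K}g(\theta_j)+\sum_{j>K}\phi(\theta_j)\ \ge\ G(D).\tag{6}$$

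*If $K\ge m(D)$, the model $\Sigma_D$ attains $G(D)$. Moreover, for every diagonal $X$,*

$$G(De^X)\ge G(D)-\langle R_D,X\rangle.\tag{7}$$

So with unlimited width the problem is convex in $\log D$. This does not settle the case of finite width, as Theorem 4 shows. Nor does it give a uniform bound on the bias, since the regularizer is infinite at a Heywood optimum.

**Interaction with the regularizer.** We take three steps, which loosely parallel those of Ge et al. (2017):

1. Show that the regularizer confines every stationary point to the region $m(D)\le K_0$.
2. In that region, find a direction of improvement at every stationary point that is not optimal.
3. Bound the contribution of the regularizer along the direction to the competitor.

For step 1, we test the gradient along the direction that raises the variances lying below those of the competitor.

**Lemma 7.** *Let $0<\lambda\le1/80$. If $(R_D)_{ii}\le\lambda/8$ for all $i$, then $m(D)\le K_0$.*

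For step 3, take $D=I$ and put $\Sigma_0=S-R_D$. Expanding the definition of $\ell$ gives

$$\ell(\Sigma^\star)-\ell(\Sigma_0)=\ell(\Sigma_0\Vert\Sigma^\star)+\langle R_D,\ \Theta^\star-\Sigma_0^{-1}\rangle.\tag{8}$$

The divergence on the right takes the place of the norm-preserving Hessian. At a local minimum $R_D$ has zero diagonal, so it does not see the diagonal part $\Lambda$ of $\Theta^\star$. The low rank part $WW^\top$ can be huge, but after deleting $2k$ coordinates it is controlled by the divergence. The deletion is cheap, because a matrix with zero diagonal and spectrum in $[-1,\lambda]$ has rows of squared norm at most $\lambda$.

**Lemma 8 (Main).** *Let $0<\lambda\le1/(80k)$. If $\sum_i|(R_D)_{ii}|\le\lambda/8$, then $\ell(\Sigma_D)\le\mathrm{OPT}_k+20k\lambda$.*

*Proof of Theorem 3.* Let $(U,D)$ be stationary, and rescale so that $D=I$. By (5), $(\beta\Sigma-S)\Sigma^{-1}U=0$. Since $\Sigma^{-1}U$ and $U$ have the same column space $\mathcal U$, we get $S=\beta\Sigma$ on $\mathcal U$. So $\mathcal U$ is spanned by eigenvectors of $S$ with eigenvalues above $\beta$.

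It follows that $R(U)$ equals $\lambda I$ on $\mathcal U$ and $S-I$ on $\mathcal U^\perp$. In particular $R_D\preceq R(U)$. The diagonal of $R(U)$ vanishes by (5), so Lemma 7 gives $\operatorname{rank}U\le m(D)\le K_0<K$. Pick a unit vector $z$ with $Uz=0$.

Suppose $S$ has a unit eigenvector $v\in\mathcal U^\perp$ with eigenvalue $\theta>\beta$. Along $U+tvz^\top$ the covariance is $\Sigma+t^2vv^\top$. The second derivative of $f$ at $t=0$ is $2(\beta-\theta)<0$, so the point is a strict saddle.

Otherwise $\Sigma=\Sigma_D$, and $R_D=R(U)$ has zero diagonal. By (6) and (7) the point is a global minimum. Lemma 8 bounds its loss.

For existence, note that $g(e^t)\ge\min(\lambda,\frac12)|t|-1$ and $g\ge0$. As $S_{ii}/D_{ii}\in[\theta_d,\theta_1]$,

$$|\log(D_{ii}/S_{ii})|\le(G(D)+1)/\min(\lambda,\tfrac12).\tag{9}$$

Hence $G$ has a minimizer $D$. The model $\Sigma_D$ minimizes $f$ at width $d$, so it is stationary and $m(D)\le K_0$. It is therefore available at width $K$. ∎

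## 5 Runtime

Start from $D=\operatorname{diag}(S)$ and repeat

$$D_{ii}\leftarrow D_{ii}\,\bigl(1+(R_D)_{ii}\bigr)\quad\text{for all }i.\tag{10}$$

Stop when $\sum_i|(R_D)_{ii}|\le\lambda/8$, and output $\Sigma_D$. This is EM for (2), with the loadings optimized exactly in each round. We count arithmetic operations and eigendecompositions. Let $\kappa$ be the condition number of the correlation matrix of $S$.

**Theorem 9.** *Let $S\succ0$ and $0<\eta\le1/4$.*

1. *With $\lambda=\eta/(20k)$, iteration (10) stops after $O(d^2k^2\eta^{-2}\log\kappa)$ updates. Its output has loss at most $\mathrm{OPT}_k+\eta$ and at most $K_0=O(k^2(\eta+e_k)/\eta^2)$ factors.*
2. *For $\epsilon\in(0,1]$ and $L=\log(2d^2\kappa/\eta)$, one can compute in polynomial time a model with loss at most $(1+\epsilon)\mathrm{OPT}_k+\eta$ and $O(k^2L^2/(\epsilon\eta))$ factors.*

Part 2 covers inputs that are far from every $k$-factor model, at the price of a logarithmic factor.

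## 6 Handling Samples

Let $S$ be the second moment matrix of $n$ samples from $N(0,\Sigma^\star)$ with $\Sigma^\star\in\mathcal F_k$. By Gaussian concentration (Davidson and Szarek, 2001), for $n\ge d+\log(2/\delta)$ we have, with probability $1-\delta$,

$$\|\Theta^{\star1/2}S\,\Theta^{\star1/2}-I\|=O\Bigl(\sqrt{(d+\log(2/\delta))/n}\Bigr).\tag{11}$$

So $e_k=0$ once $n\gtrsim(d+\log(2/\delta))/\lambda^2$. Theorem 3 then applies to the sample likelihood for every $K>31k/\lambda$.

Denoising $S$ first brings the sample size down to the number of parameters, up to a logarithm.

**Theorem 10.** *Let $d\ge2$ and $\eta,\delta\in(0,1/4]$. There is a polynomial time algorithm with the following guarantee for every $\Sigma^\star\in\mathcal F_k$. Given $O(dk\log(d/\delta)/\eta)$ samples from $N(0,\Sigma^\star)$, with probability $1-\delta$ it outputs $\Sigma\in\mathcal F_{O(k^2/\eta)}$ with $\ell(\Sigma^\star\Vert\Sigma)\le\eta$.*

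## 7 Conclusions

A weak information penalty and quadratically many factors make factor analysis tractable by local search, including for models with Heywood variables or very weak factors. For this objective neither ingredient can be dropped.

Our guarantees compare a $K$-factor fit with the best $k$-factor fit. They do not recover the loadings, which need not be identifiable here. Two questions remain: the smallest width at which some efficient algorithm succeeds, and whether a regularizer exists for which the width is independent of $\eta$.

## References

- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
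- S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
- Y. Dagan, C. Daskalakis, A. V. Kandiros. EM's convergence in Gaussian latent tree models. *COLT*, 2022.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- R. Fukasaku, K. Hirose, Y. Kabata, K. Teramoto. Algebraic approach to maximum likelihood factor analysis. arXiv:2402.08181, 2024.
- M. Gastpar, E. Sula. Relaxed Wyner's common information. *ITW*, 2019.
- R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.
- E. Gross, S. Petrović, D. Richards, D. Stasi. The multiple roots phenomenon in maximum likelihood estimation for factor analysis. arXiv:1702.04477, 2017.
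- I. Higgins et al. β-VAE: learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.
- Y.-H. Kao, B. Van Roy. Learning a factor model via regularized PCA. *Machine Learning*, 2013.
- K. Khamaru, R. Mazumder. Computation of the maximum likelihood estimator in low-rank factor analysis. *Math. Program.*, 2019.
- J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- C. Musco, C. Musco, D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*, 2021.
- D. Rubin, D. Thayer. EM algorithms for ML factor analysis. *Psychometrika*, 1982.
- J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIMAX*, 2012.
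- M. Tipping, C. Bishop. Probabilistic principal component analysis. *JRSS B*, 1999.
- L. Tunçel, S. Vavasis, J. Zhou. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. Preprint, 2022.
- A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 2012.
- A. Zhang, T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.

## Appendix A: Proofs for the Framework

In this appendix we rescale so that $D=I$, and write $R=R_D$.

### A.1 Proof of Lemma 6

Let $\sigma_1\ge\dots\ge\sigma_d\ge1$ be the eigenvalues of $\Sigma=I+UU^\top$, so $\sigma_j=1$ for $j>K$. The trace rearrangement inequality gives $\operatorname{tr}(\Sigma^{-1}S)\ge\sum_j\theta_j/\sigma_j$, with equality when the eigenvectors are aligned. Hence

$$f\ge\sum_j\bigl(\beta\log\sigma_j+\theta_j/\sigma_j-\log\theta_j-1\bigr).$$

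For $j\le K$ the summand is minimized at $\sigma_j=\max(\theta_j/\beta,1)$, with value $g(\theta_j)$. At $\sigma_j=1$ it equals $\phi(\theta_j)\ge g(\theta_j)$. This proves (6) and the claim about $\Sigma_D$.

The function $\psi(t)=g(e^t)$ has derivative $\min(e^t-1,\lambda)$, so it is convex. We use the majorization form of the Golden–Thompson inequality (Bhatia, 1997, §IX.3). It says that for symmetric $A,B$, the eigenvalues of $A+B$ are majorized by those of $\log(e^{B/2}e^Ae^{B/2})$. Together with convexity of $\operatorname{tr}\psi$, this gives

$$G(e^X)\ge\operatorname{tr}\psi(\log S-X)\ge\operatorname{tr}\psi(\log S)-\langle\psi'(\log S),X\rangle=G(I)-\langle R,X\rangle.\qquad∎$$

### A.2 Proof of Lemma 7

Fix $\Sigma^\star\in\mathcal F_k$. Call an eigenvalue $x_j$ of $\Theta^\star S$ *bad* if $|x_j-1|>\lambda/16$, and let $\bar e$ be the sum of $\phi(x_j)$ over bad eigenvalues. Put $\alpha=1+\lambda/2$ and $T=\{i:D^\star_{ii}\ge\alpha\}$. Let $P$ project onto the eigenvectors of $S$ with eigenvalue at most $\beta$. We bound $|T|$ by estimating the trace of

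$$M=\Pi_T(I-\Lambda S)P$$

from both sides.

**Lower bound.** Since $R=\lambda I-(\beta I-S)P$, the hypothesis says $\beta P_{ii}-(SP)_{ii}\ge7\lambda/8$. Also $(SP)_{ii}\ge0$ and $P_{ii}\le1$. So for $i\in T$,

$$M_{ii}\ge\frac{\alpha P_{ii}-(SP)_{ii}}{\alpha}\ge\frac{3\lambda}{8\alpha}\ge\frac\lambda3.$$

Thus $\operatorname{tr}M\ge\lambda|T|/3$.

**Upper bound.** We have $\|M\|\le1+\beta/\alpha\le3$ and $\operatorname{rank}M\le|T|$. By (4), $M$ differs by a matrix of rank at most $k$ from

$$\Pi_T(I-\Theta^\star S)P=(\Pi_T\Theta^{\star1/2})\,(F^{-\top}-F)\,(S^{1/2}P),\qquad F=\Theta^{\star1/2}S^{1/2}.$$

The first factor has norm at most $1$, because $\Theta^\star\preceq\Lambda$. The last has norm at most $\sqrt\beta$. The middle factor has singular values $y_j=|x_j-1|/\sqrt{x_j}$. Ordering these decreasingly, Weyl's inequality gives $\sigma_{k+j}(M)\le\min(3,\sqrt\beta\,y_j)$.

If $x_j$ is not bad, then $\sqrt\beta\,y_j\le\lambda/15$. In all cases $\min(9,\beta y_j^2)\le21\phi(x_j)$. This follows from (3) when $x_j\ge1/10$, and from $\phi(x_j)>1$ otherwise. Bounding the trace by the nuclear norm and applying Cauchy–Schwarz,

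$$\frac{\lambda|T|}3\le3k+\frac{\lambda|T|}{15}+\sqrt{21\bar e|T|}\le3k+\frac{\lambda|T|}{15}+\frac{\lambda|T|}6+\frac{63\bar e}{2\lambda}.$$

Therefore $|T|\le30k/\lambda+315\bar e/\lambda^2$.

**Counting eigenvalues.** Consider the vectors $v\in\ker P$ with $U^{\star\top}v=0$ and $\Pi_Tv=0$. They form a space of dimension at least $m(D)-k-|T|$, on which

$$v^\top Sv\ge\beta\|v\|^2\ge(\beta/\alpha)\,v^\top\Sigma^\star v.$$

So at least that many $x_j$ satisfy $x_j\ge\beta/\alpha\ge1+0.49\lambda$. Each is bad and has $\phi(x_j)\ge\lambda^2/9$ by (3). Hence

$$m(D)\le k+|T|+9\bar e/\lambda^2\le31k/\lambda+324\bar e/\lambda^2.$$

Take the infimum over $\Sigma^\star$. ∎

### A.3 Proof of Lemma 8

Fix $\Sigma^\star\in\mathcal F_k$ and let $\delta=\sum_i|R_{ii}|\le\lambda/8$. Put

$$\Sigma_0=S-R=\max(S-\lambda I,1)\succeq I,\qquad H=I-\Sigma_0^{-1},\qquad A=\Sigma_0^{1/2}\Theta^\star\Sigma_0^{1/2}.$$

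Then $0\preceq H\preceq I$ and $RH=\lambda H$. Write $B=\ell(\Sigma_0\Vert\Sigma^\star)=\operatorname{tr}\phi(A)$.

Let $J$ index the $\min(2k,d)$ largest diagonal entries of $\Lambda$. Let $\bar\Lambda$ be the largest remaining entry, or $0$ if none remains. Split $R=X+Y$, where $Y$ is $R$ with its diagonal and its rows and columns in $J$ set to zero. Since $Y$ has zero diagonal, (8) becomes

$$\ell(\Sigma^\star)-\ell(\Sigma_0)=B-\langle Y,WW^\top\rangle+\langle Y,H\rangle+\langle X,\Theta^\star-\Sigma_0^{-1}\rangle.\tag{12}$$

We bound the three inner products in turn.

**First term.** We have $Y\preceq(\lambda+\delta)\Pi_{J^c}$. The matrix $WW^\top$ has rank at most $k$ and satisfies $WW^\top\preceq\Lambda$, so its $J^c$ block has trace at most $k\bar\Lambda$.

If $\bar\Lambda>0$, the vectors supported on $J$ with $W^\top v=0$ form a space of dimension at least $k$. On it, $v^\top\Theta^\star v\ge\bar\Lambda\|v\|^2$. As $\Sigma_0\succeq I$, the matrix $A$ has $k$ eigenvalues that are at least $\bar\Lambda$. By (3), $k\bar\Lambda\le2B+2k$. Hence

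$$\langle Y,WW^\top\rangle\le\tfrac94\lambda(B+k).$$

**Second term.** Expanding $\Pi_{J^c}R\,\Pi_{J^c}$ and using $RH=\lambda H$,

$$\langle Y,H\rangle\ge\lambda\operatorname{tr}H-\lambda\operatorname{tr}(\Pi_JH)-\langle\Pi_J(\lambda I-R)\Pi_J,H\rangle-\delta.$$

Since $\lambda I-R\succeq0$ and $H\preceq I$, the last inner product is at most $\operatorname{tr}(\Pi_J(\lambda I-R))\le2k\lambda+\delta$. So

$$\langle Y,H\rangle\ge\lambda\operatorname{tr}H-4k\lambda-2\delta.$$

**Third term.** From $(\lambda I-R)(I+R)\succeq0$ we get $(R^2)_{jj}\le\lambda+|R_{jj}|$. Consequently

$$\|X\|_F^2\le2\sum_{j\in J}(R^2)_{jj}+\delta^2\le5k\lambda\le\tfrac1{16}.$$

Let $Z=\Sigma_0^{-1/2}X\Sigma_0^{-1/2}$, so that $\|Z\|_F\le\|X\|_F\le1/4$. For any $C\succ0$ we have $\langle C,A\rangle-\log\det A\ge d+\log\det C$. Taking $C=I+2Z$ and using (3),

$$\tfrac12B+\langle X,\Theta^\star-\Sigma_0^{-1}\rangle=\tfrac12B+\langle Z,A-I\rangle\ge-\tfrac12\operatorname{tr}\phi(I+2Z)\ge-10k\lambda.$$

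**Conclusion.** Substitute the three bounds into (12). The remaining coefficient of $B$ is $\frac12-\frac94\lambda>0$, so

$$\ell(\Sigma_0)+\lambda\operatorname{tr}H\le\ell(\Sigma^\star)+20k\lambda.$$

The left side is at least $\ell(\Sigma_D)$. Indeed, an eigenvalue $\theta\le\beta$ of $S$ contributes $\phi(\theta)$ to both. For $\theta>\beta$, put $t=1/(\theta-\lambda)<1$. Its contribution to the left side is

$$\phi(1+\lambda t)+\lambda(1-t)=\lambda-\log(1+\lambda t)\ge\phi(\beta),$$

while its contribution to $\ell(\Sigma_D)$ is $\phi(\beta)$. Take the infimum over $\Sigma^\star$. ∎

## Appendix B: Proofs for the Limits

### B.1 Proof of Theorem 4

**Part 1.** Let $d=k+1$ and $0<\delta<1$. Give $S$ the eigenvalue $\delta$ on the all-ones vector, and $1+(1-\delta)/k<\beta$ on its complement. Then $S$ has unit diagonal. It lies in $\mathcal F_k$ because $S-\delta I\succeq0$ has rank $k$.

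At $D=I$ the matrix $R_D=S-I$ has zero diagonal. By Lemma 6, $(U,D)=(0,I)$ is a global minimum. Its loss is at least $\phi(\delta)$, which diverges as $\delta\to0$.

**Part 2.** First let $k=3$, so $\lambda K\le1/20$. Work in dimension $K+2$. Let $h$ be the normalized indicator of the first $K$ coordinates, and let $u_\pm=(0,\dots,0,1,\pm1)/\sqrt2$. Set

$$p=\frac{\lambda K}{\lambda+1/2}\le\frac1{10},\qquad v=\sqrt p\,h+\sqrt{1-p}\,u_-,\qquad w=\sqrt{1-p}\,h-\sqrt p\,u_-.$$

Let $S$ have eigenvalue $\frac12$ on $v$, $\frac32-\lambda K$ on $u_+$, $10$ on $w$, and $3$ on the remaining $K-1$ dimensions.

The matrix $S-3\Pi_{[K]}$ is supported on $\operatorname{span}(h,u_+,u_-)$. It is positive definite there, since $3h^\top S^{-1}h\le0.9$. So we can also subtract a small positive diagonal on the last two coordinates, and $S\in\mathcal F_3$.

For diagonal $X$ near zero, (6) gives

$$F(X):=\min_Uf(U,e^X)=\operatorname{tr}\hat g(e^{-X/2}Se^{-X/2}),$$

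where $\hat g=\phi$ below $2$ and $\hat g=g$ above $2$. Let $\hat r(\theta)=\theta\hat g'(\theta)$, which is $\theta-1$ below $2$ and $\lambda$ above. The gradient of $F$ at zero is minus the diagonal of

$$\hat r(S)=\lambda I-(\lambda+\tfrac12)vv^\top+(\tfrac12-\lambda K-\lambda)u_+u_+^\top.$$

This diagonal vanishes by the choice of $p$. Differentiating again, the second derivative along $X$ is

$$\sum_{a,b}c_{ab}\,(a^\top Xb)^2,\qquad c_{ab}=\frac{\hat r(\theta_a)-\hat r(\theta_b)}{\theta_a-\theta_b}\cdot\frac{\theta_a+\theta_b}2.$$

The sum runs over an orthonormal eigenbasis of $S$, and the quotient is read as a derivative when $\theta_a=\theta_b$.

Every $c_{vb}$ is positive. A coefficient is negative only when $u_+$ is paired with an eigenvalue above $2$. As $Xu_+\in\operatorname{span}(u_+,u_-)$, the only such pair that contributes is $(u_+,w)$. For this pair,

$$(u_+^\top Xw)^2\le\tfrac19(u_+^\top Xv)^2,\qquad |c_{u_+w}|\le0.34,\qquad c_{u_+v}\ge0.97.$$

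So the second derivative is at least a positive multiple of $\|Xv\|^2$. If $\lambda>0$, then $v$ has no zero entry, and $0$ is a strict local minimum of $F$.

If $\lambda=0$, then $F$ is locally the loss of a diagonal model for the last $2\times2$ block of $S$. That block has unit diagonal, so $0$ is again a local minimum.

In both cases the optimal $U$ gives a local minimum of $f$ with loss at least $\phi(1/2)>3/16$. For general $k$, take a direct sum of $k/3$ such matrices with widths summing to $K$. Exactly $K$ eigenvalues exceed $2$, so $F$ is locally the sum of the functions for the blocks. ∎

### B.2 Proof of Theorem 5

We use the following result of Bellare et al. (1993), in the form applied to linear systems by Arora et al. (1997). Fix any constant $c>1$. Given $n$ sets and an integer $1\le s\le n$, it is NP-hard to distinguish two cases:

- some $s$ of the sets partition the universe;
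- every cover uses at least $cs$ sets.

Take $c=9C$. Let $B$ be the element-by-set incidence matrix, $P$ the projection onto $\ker B$, and $b=B^+\mathbf 1$. We may assume $Bb=\mathbf 1$ and $\|b\|^2\le n$, since otherwise no partition exists. For an integer $N$ chosen below, define

$$M=P-\frac{bb^\top}{2n},\qquad M'=M\otimes\frac{\mathbf 1_n\mathbf 1_n^\top}{n},\qquad S=2I+I_N\otimes M',\qquad k=Nn(s+1).$$

There are $N$ blocks, and each holds $n$ copies of every set. Clearly $I\preceq S\preceq3I$.

**Completeness.** Let $z$ be the indicator of a partition $J$ of size $s$. Then $b=z-Pz$, so for all $y$,

$$(b^\top y)^2\le2n\|\Pi_Jy\|^2+2n\,y^\top Py.$$

Thus $M+\Pi_J\succeq0$. It follows that $M'+\Pi_J\otimes I$ is positive semidefinite, and its rank is at most $n+ns$. Hence $S\in\mathcal F_k$.

**Soundness.** Let $\Sigma=UU^\top+D\in\mathcal F_{Ck}$, $E=2I-D$ and $\delta=1/(8n^3)$. Then

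$$\Sigma-S=UU^\top-E-I_N\otimes M'.$$

Suppose fewer than $N/2$ singular values of $\Sigma-S$ exceed $\delta$. Call a diagonal entry of $E$ *large* if it exceeds $\delta$. By Weyl's inequality there are at most $Ck+Nn+N/2\le4CsNn$ large entries. So at least $N/2$ blocks contain at most $8Csn$ of them.

In such a block, at most $8Cs$ sets have all their copies large. These sets miss some element. For each set containing that element, choose a copy that is not large, and let $y$ be the indicator of the chosen copies. Then $1\le\|y\|^2\le n$. Since $BP=0$ and $Bb=\mathbf 1$, we have $y^\top M'y=-1/(2n^2)$. Therefore

$$y^\top(E+I_N\otimes M')y\le-3\delta\|y\|^2.$$

These vectors lie in different blocks, so $\Sigma-S\succeq3\delta I$ on a space of dimension at least $N/2$. This contradicts the supposition.

Hence at least $N/2$ eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$ differ from $1$ by more than $\delta/3$, which gives $\ell(\Sigma)=\Omega(N/n^6)$. As $k\le2Nn^2$, this exceeds $k^{1-\gamma}$ for a suitable $N=n^{O(1/\gamma)}$. ∎

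## Appendix C: Proof of Theorem 9

**Part 1.** The objective has the variational form $f(U,D)=\min_{E,\,C\succ0}\mathcal L$, where

$$\begin{aligned}\mathcal L={}&\log\det D+\operatorname{tr}\Bigl(D^{-1}\bigl[(I-UE)S(I-UE)^\top+\beta UCU^\top\bigr]\Bigr)\\&+\operatorname{tr}(ESE^\top)+\beta(\operatorname{tr}C-\log\det C-K)-\log\det S-d.\end{aligned}$$

The minimizers are $E=U^\top\Sigma^{-1}$ and $C=(I+U^\top D^{-1}U)^{-1}$. Up to a constant, $\mathcal L$ is twice the $\beta$-VAE loss with decoder $N(\sqrt\beta\,Uz,D)$ and encoder $N(Ex/\sqrt\beta,C)$.

Rescale so that the current $D$ is $I$. Take $K=d$, let $U$ represent $\Sigma_D$, and take $E$ and $C$ optimal. The square bracket equals

$$\Sigma^{-1}S\Sigma^{-1}+\beta(I-\Sigma^{-1})=I+R_D.$$

Minimizing $\mathcal L$ over $D$ gives exactly (10), and lowers $\mathcal L$ by $\sum_i\phi(1+(R_D)_{ii})$. Since $G\le f\le\mathcal L$, with equality before the update, $G$ falls by at least this amount.

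Until the stopping rule holds, (3) and Cauchy–Schwarz show that the decrease is at least $\lambda^2/(130d)$. Initially $G\le\ell(\operatorname{diag}S)\le d\log\kappa$, and always $G\ge0$. This bounds the number of updates. Lemmas 7 and 8 apply to the output.

**Part 2.** Rescale $S$ to unit diagonal. Take $\Sigma^\star\in\mathcal F_k$ and multiply it by the scalar that minimizes its loss. Then $\operatorname{tr}(\Theta^\star S)=d$, so $\operatorname{tr}\Theta^\star\le\kappa d$.

Add $tI$ to $D^\star$, where $t=\eta/(2\kappa d)$. This raises the loss by at most $t\operatorname{tr}\Theta^\star\le\eta/2$. At the new diagonal, $\log\theta_1\le\log(d/t)=L$.

For the top $k$ eigenvalues use $g(\theta)\le\phi(\min(\theta,1))+\lambda\log\max(\theta,1)$, and for the others use $g\le\phi$. Comparing with (6) at $\lambda=0$ and $K=k$ gives, for every $\lambda>0$,

$$\min G\le\mathrm{OPT}_k+\eta/2+\lambda kL.$$

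By (7), $G$ is convex in $\log D$ with an explicit subgradient. By (9), its minimizer lies in a known box. So the ellipsoid method minimizes $G$ to accuracy $\eta/4$ in polynomial time.

Choose $\lambda$ with $\lambda kL$ between $\frac12(\epsilon\,\mathrm{OPT}_k+\eta/4)$ and $\epsilon\,\mathrm{OPT}_k+\eta/4$. The resulting $D$ satisfies

$$\ell(\Sigma_D)\le G(D)\le(1+\epsilon)\mathrm{OPT}_k+\eta,$$

$$m(D)\le G(D)/\phi(\beta)\le2G(D)(\lambda^{-1}+\lambda^{-2})=O\bigl(k^2L^2/(\epsilon\eta)\bigr).$$

Since $\mathrm{OPT}_k\le d\log\kappa$, a doubling search contains such a $\lambda$. Return the best candidate that meets the bound on the number of factors. ∎

## Appendix D: Proof of Theorem 10

We denoise $S$ by recursive reduced rank regression, and then apply Theorem 9.

**Setup.** Halve $\{1,\dots,d\}$ recursively into a binary tree of intervals. For an interval $V$, let $\Sigma^V$ be the true covariance of $x_V$ given the $q$ coordinates before $V$. Let $S^V$ be the corresponding Schur complement of $S$, multiplied by $n/(n-q)$.

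The matrix $S^V$ is distributed as the second moment matrix of $n-q$ samples from $N(0,\Sigma^V)$ (Muirhead, 1982, Theorem 3.2.10). By (11) and a union bound, with probability $1-\delta$ every $V$ satisfies

$$(1-\gamma_V)\Sigma^V\preceq S^V\preceq(1+\gamma_V)\Sigma^V,\qquad\gamma_V^2=O\bigl((|V|+\log(d/\delta))/n\bigr).$$

Our choice of $n$ makes $k\sum_V\gamma_V^2=O(kd\log(d/\delta)/n)$ a sufficiently small multiple of $\eta$.

Let $V$ have first half $A$ and second half $B$. The true regression matrix is $\Gamma=\Sigma^V_{BA}(\Sigma^A)^{-1}$. It has rank at most $k$, because conditioning on earlier coordinates only changes the covariance of $z$, so that $\Sigma^V\in\mathcal F_k$.

**The estimator.** Let $\Gamma_0=S^V_{BA}(S^A)^{-1}$. By a truncated SVD, find $\hat\Gamma$ of rank at most $k$ minimizing $\|(S^B)^{-1/2}(\hat\Gamma-\Gamma_0)(S^A)^{1/2}\|$. At a leaf, set $\hat\Sigma^V=S^V$. Otherwise let $\hat\Sigma^V$ be the covariance of $(x_A,\hat\Gamma x_A+\xi)$, where $x_A\sim N(0,\hat\Sigma^A)$ and $\xi\sim N(0,\hat\Sigma^B)$ are independent.

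**Its error.** In the coordinates $(\Sigma^A)^{-1/2}x_A$ and $(\Sigma^B)^{-1/2}(x_B-\Gamma x_A)$, the matrix $\Sigma^V$ is the identity. Hence

$$\|(\Sigma^B)^{-1/2}(\Gamma_0-\Gamma)(\Sigma^A)^{1/2}\|\le\gamma_V/(1-\gamma_V).$$

The empirical and true weighted norms agree within a factor of $2$. By optimality of $\hat\Gamma$, the difference $\hat\Gamma-\Gamma$ has weighted norm $O(\gamma_V)$. Its rank is at most $2k$. The chain rule for KL divergence gives

$$\ell(\Sigma^V\Vert\hat\Sigma^V)=\ell(\Sigma^A\Vert\hat\Sigma^A)+\ell(\Sigma^B\Vert\hat\Sigma^B)+\|(\hat\Sigma^B)^{-1/2}(\hat\Gamma-\Gamma)(\Sigma^A)^{1/2}\|_F^2.$$

If the second term is at most $1/4$, then $\hat\Sigma^B\succeq\Sigma^B/3$, so the last term is $O(k\gamma_V^2)$. A leaf contributes $O(\gamma_V^2)$. By induction up the tree, all these losses stay below $\eta/64$. In particular the root estimate $\hat S$ satisfies $\ell(\Sigma^\star\Vert\hat S)\le\eta/64$.

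**Returning to a factor model.** Let $\rho(\Sigma_1,\Sigma_2)=\|\log(\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2})\|_F$ be the affine-invariant metric. For $|t|\le1$ we have $t^2/4\le\phi(e^t)\le t^2$. Therefore $\rho^2/4\le\ell\le\rho^2$ whenever $\ell\le1/4$ or $\rho\le1$.

It follows that $\rho(\Sigma^\star,\hat S)^2\le\eta/16$ and $\ell(\hat S\Vert\Sigma^\star)\le\eta/16$. Apply Theorem 9, part 1, to $\hat S$ with accuracy $\eta/16$. It returns $\Sigma$ with $O(k^2/\eta)$ factors and $\ell(\hat S\Vert\Sigma)\le\eta/8$. By the triangle inequality,

$$\rho(\Sigma^\star,\Sigma)\le\sqrt{\eta/16}+\sqrt{\eta/2}\le\sqrt\eta,$$

so $\ell(\Sigma^\star\Vert\Sigma)\le\eta$. ∎
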